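# Einstein from Newton: Examples of Permanent Template Bias of EM in Multi-Reference Alignment at Positive SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the expectation-maximization (EM) algorithm for multi-reference alignment can remember its initial template. Balanov, Huleihel and Bendory proved that population EM keeps the template's Fourier phases forever when the data are pure noise. When a weak signal is present, they proved that a weak template persists for order $\mathrm{SNR}^{-1}$ iterations. We show that, for suitable signals, the second bound can be raised to infinity.

For every $\varepsilon>0$ and infinitely many dimensions $d$, we construct an open set of mean-zero signals $x^\star$, with no vanishing non-mean Fourier coefficient, that have the following property. Whenever $\|x^\star\|^2/\sigma^2\le(2-\varepsilon)\log d$, population EM started from *any* template with the Fourier magnitudes of $x^\star$ stays within $\varepsilon\|x^\star\|$ of that template at *every* iteration. The constant $2$ is optimal among signals whose energy is spread over many frequencies. A second construction, valid for $\|x^\star\|^2/\sigma^2\le d^{-6}$, freezes the phases of $d^{1-o(1)}$ frequencies, and its likelihood has $\exp(d^{1-o(1)})$ or more spurious local maxima.

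On both families, EM from random phases fails with overwhelming probability. The bias also persists for every sample size above a polynomial threshold.

## 1 Introduction

Iterative refinement of a template is a standard way to recover a structure from unaligned noisy images. Its main risk is that the output reflects the template instead of the data. Multi-reference alignment (MRA) is a simple model in which this risk can be quantified.

### 1.1 Problem description

Let $\mathcal T_\ell$ be the cyclic shift by $\ell\in\mathbb Z_d$ on $\mathbb R^d$. One observes
$$
y_i=\mathcal T_{\ell_i}x^\star+\xi_i,\qquad i=1,\dots,n, \tag{1.1}
$$
where the shifts are uniform, $\xi_i\sim\mathcal N(0,\sigma^2I_d)$, and all these variables are independent. The target is the orbit of $x^\star$. We write $\mathrm{SNR}=\|x^\star\|^2/(d\sigma^2)$. In the running example of Balanov, Huleihel and Bendory [1], the signal is a portrait of Newton and the template is a portrait of Einstein.

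**Bias to initialization.** Three results of [1] describe the memory of population EM.

- At $\mathrm{SNR}=0$, the Fourier phases of the template are preserved forever (Corollary 5.2). This is *Einstein from Noise*.
- At $\mathrm{SNR}=0$ and $d\to\infty$, under a decorrelation assumption, a template of bounded norm is unchanged over any fixed number of iterations (Theorem 5.4).
- At small positive SNR, the non-mean part of a weak template needs $T\gtrsim\mathrm{SNR}^{-1}$ iterations to move (Theorem 4.1).

Near the ground truth, convergence takes $T\gtrsim\mathrm{SNR}^{-2}$ iterations (Corollary 3.8). Related forms of bias have been analyzed for one-step alignment [2], Procrustes problems [3] and spherical $K$-means [4].

At positive SNR, the results of [1] establish a delay. They leave open whether a real signal, unlimited data and unlimited iterations eventually overcome a typical template.

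**The likelihood landscape.** A signal with non-vanishing spectrum is determined, up to a shift, by its first three moments [5, 6]. At high noise, the likelihood matches these moments successively [7, 8]. The work closest to ours is that of Fan, Sun, Wang and Wu [7]. They reduced the high-noise landscape to a function of the Fourier phases. They then found open sets of signals with spurious local maxima, for even $d\ge6$, odd $d\ge53$ and sufficiently large $\sigma$. A continuous analogue appears in [9].

Those examples show that particular initializations can be trapped. They do not describe EM from a typical template. Failure from a random start is known for unconstrained Gaussian mixtures [10], by an argument that uses widely separated centers.

### 1.2 Main results

We construct signals that trap every template with the right power spectrum. The data consist of shifted copies of Newton, and EM returns Einstein. We call this *Einstein from Newton*.

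**Theorem 1.1 (Informal).** *For every $\varepsilon>0$ and infinitely many $d$, there is an open set of mean-zero signals with non-vanishing spectrum such that the following holds. If $\|x^\star\|^2/\sigma^2\le(2-\varepsilon)\log d$, then for every template $\hat x^{(0)}$ with the Fourier magnitudes of $x^\star$, population EM satisfies*
$$
\sup_{t\ge0}\|\hat x^{(t)}-\hat x^{(0)}\|\le\varepsilon\|x^\star\|.
$$

The level $2\log d$ is the threshold for aligning an observation with a known signal, identified by Romanov, Bendory and Ordentlich [11]. The example therefore reaches up to the boundary of the low-SNR phase. Table 1 lists our two constructions.

| Construction | Range of $\Vert x^\star\Vert^2/\sigma^2$ | Frozen phases | Local maxima (at least) | What is optimal |
|---|---|---|---|---|
| Dense | $(0,\,d^{-6}]$ | $d^{1-o(1)}$ | $\exp(d^{1-o(1)})$ | The exponent of the number of frozen phases |
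| Sparse | $(0,\,(2-\varepsilon)\log d]$ | $d^{c+o(1)}$, $c=c(\varepsilon)>0$ | $\exp(d^{c+o(1)})$ | The constant $2$ (Proposition 3.4) |

*Table 1: The two constructions. In both, the frozen frequencies have nearly equal magnitudes and carry at least a $1-\varepsilon$ fraction of the energy.*

**Arbitrary templates.** In the limit $\mathrm{SNR}\to0$ of [1, Theorem 4.1], the template may have any non-vanishing spectrum. EM learns the magnitudes of our signals in $O(\mathrm{SNR}^{-1})$ iterations. It then stays forever near the signal with Newton's magnitudes and Einstein's phases (Corollary 3.3).

**Global convergence.** From random phases, with high probability, no iterate ever becomes appreciably correlated with any shift of the truth (Corollary 4.1). Thus the local theory of [1] has no global extension under the non-vanishing spectrum hypothesis alone.

**Finite samples.** The same trapping occurs for empirical EM once $n$ exceeds a polynomial in $d$ and $\mathrm{SNR}^{-1}$ (Theorem 5.1).

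These are worst-case results. The phases of the signals are arbitrary, but their power spectra are designed. The dimensions are special and very large, and $c(\varepsilon)$ is very small.

## 2 Preliminaries

### 2.1 Notation

We rescale so that $\sigma=1$. Let $\omega=e^{2\pi i/d}$, and let $X[k]=d^{-1/2}\sum_jx_j\omega^{-kj}$ be the unitary Fourier transform of $x$. We also write $M(x)[k]$ for the Fourier coefficients of a vector $M(x)$. The phase of $X[k]$ is $\phi_X[k]$, and distances between phases are measured on the circle. A spectrum is *non-vanishing* if $X[k]\ne0$ for all $k\neq0$.

### 2.2 Population and finite-sample EM

Define
$$
\gamma_\ell(x;y)=\frac{e^{\langle y,\mathcal T_\ell x\rangle}}{\sum_{\ell'}e^{\langle y,\mathcal T_{\ell'}x\rangle}},\qquad
\varphi(x,y)=\sum_\ell\gamma_\ell(x;y)\,\mathcal T_\ell^{-1}y .
$$
The empirical EM map is $M_n(x)=\frac1n\sum_i\varphi(x,y_i)$. Since $\varphi$ is invariant under shifts of $y$, the population map is
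$$
M(x)=M_{x^\star}(x)=\mathbb E\,\varphi(x,x^\star+\xi).
$$
Applying $M$ never decreases the population log-likelihood $\mathcal L$.

The vector $M(x)$ does not depend on $X[0]$, and $M(x)[0]=X^\star[0]$. Direct differentiation gives
$$
\|\varphi\|\le\|y\|,\qquad\|\partial_x\varphi\|\le\|y\|^2,\qquad\|\partial_y\varphi\|\le1+\|x\|\|y\|. \tag{2.1}
$$

### 2.3 The signals

Fix $\varepsilon\in(0,1/2)$ and an integer $r$ with $Q\triangleq2^{r+1}\ge100/\varepsilon$. Fix $0<\delta\le\varepsilon/(10\sqrt r)$, small enough for Lemma C.1. Set
$$
p_j=\delta^{3^j-1},\qquad 0\le j\le r,
$$
and extend this sequence with period $r+1$. In particular, $p_0=p_{r+1}=1$.

We take $d=2^{q^2}-1$, where $q$ is a multiple of $r+1$. Unless stated otherwise, asymptotic notation refers to $q\to\infty$ with $\varepsilon,r,\delta$ fixed, uniformly in all other quantities.

**Definition 2.1 (Doubling set).** A *doubling set* is a set $S\subset\mathbb Z_d\setminus\{0\}$ with $S=-S=2S$, together with a level map $j:S\to\mathbb Z_{r+1}$, such that:

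1. $j(-k)=j(k)$ and $j(2k)=j(k)+1$;
2. every solution of $k_1+k_2+k_3=0$ in $S$ is a permutation of some $(k,k,-2k)$.

We write $p[k]=p_{j(k)}$, $A=j^{-1}(0)$, $L=|S|=(r+1)|A|$ and $\nu=L^{-1/4}$.

Appendix B constructs a *dense* doubling set with $L=d^{1-o(1)}$ and a *sparse* one with $L=d^{c+o(1)}$.

**Definition 2.2 (Signals and templates).** For $\lambda>0$, let $\mathcal S_\lambda$ be the set of mean-zero $x^\star\in\mathbb R^d$ with
$$
\left|\frac{|X^\star[k]|}{\sqrt{\lambda p[k]}}-1\right|<\frac\nu2\quad(k\in S),\qquad 0<|X^\star[k]|<d^{-8}\sqrt\lambda\quad(k\notin S\cup\{0\}).
$$
Let $\mathcal X_\lambda$ be the set of $x\in\mathbb R^d$ with
$$
\left|\frac{|X[k]|}{\sqrt{\lambda p[k]}}-1\right|\le\nu\quad(k\in S),\qquad |X[k]|\le d^{-2}\sqrt\lambda\quad(k\notin S).
$$

The set $\mathcal S_\lambda=\sqrt\lambda\,\mathcal S_1$ is open in the mean-zero subspace and places no condition on the phases. Every vector with the Fourier magnitudes of some $x^\star\in\mathcal S_\lambda$ lies in the interior of $\mathcal X_\lambda$. For large $d$,
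$$
(1-\nu)^2\lambda|A|\le\|x^\star\|^2\le2\lambda L. \tag{2.2}
$$
The frequencies outside $A$ carry at most a fraction $r\delta^2+o(1)\le\varepsilon$ of the energy.

## 3 Permanent bias to initialization

### 3.1 Templates with the power spectrum of the signal

**Assumption 3.1.** The dimension $d$ is as in Section 2.3 and is sufficiently large in terms of $\varepsilon$. The signal satisfies $x^\star\in\mathcal S_\lambda$, and one of the following holds:

- (a) $S$ is the dense set and $\|x^\star\|^2\le d^{-6}$;
- (b) $S$ is the sparse set and $\|x^\star\|^2\le(2-\varepsilon)\log d$.

**Theorem 3.2 (Einstein from Newton).** *Under Assumption 3.1, let $\hat x^{(0)}\in\mathcal X_\lambda$ be arbitrary, and let*
$$
\hat x^{(t+1)}=M(\hat x^{(t)})+e_t,\qquad\|e_t\|\le\rho\triangleq d^{-7}\lambda^{5/2}.
$$
*Then, for all $t\ge0$, we have $\hat x^{(t)}\in\mathcal X_\lambda$ and*
$$
\max_{k\in A}\big|\phi_{\hat X^{(t)}}[k]-\phi_{\hat X^{(0)}}[k]\big|\le\frac\varepsilon2,\qquad
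\|\hat x^{(t)}-\hat x^{(0)}\|\le\frac\varepsilon2\,\|x^\star\|. \tag{3.1}
$$

Population EM is the case $e_t=0$. The proof is in Appendix E, and we describe the mechanism here.

Let $\psi[k]$ be the phase error at frequency $k$. Each $k\in A$ starts a chain $k,2k,\dots,Qk$ whose two ends are strong and whose interior is weak. The weak phases adjust quickly, and each approximately doubles its predecessor. Through the chain, $\psi[k]$ feels the potential $\cos(\psi[Qk]-Q\psi[k])$. The maxima of this potential are only $2\pi/Q$ apart, so the phase stops close to where it started.

Appendix C turns this picture into a barrier inequality that holds at every phase configuration. Appendix D shows that, in case (b), the chains remain nearly independent up to the level $2\log d$.

### 3.2 Arbitrary templates

The next result uses the scaling of [1, Theorem 4.1].

**Corollary 3.3.** *Fix either doubling set in a sufficiently large dimension, a signal $v\in\mathcal S_1$, and any $u\in\mathbb R^d$ with non-vanishing spectrum. Let $w$ have the Fourier magnitudes of $v$ and the phases of $u$. There are $\beta_0,C>0$, depending on $u$ and $v$, such that the following holds for $0<\beta<\beta_0$. For $x^\star=\beta v$ and $\hat x^{(0)}=\beta u$, population EM satisfies:*

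1. *the phases on $A$ stay within $\varepsilon$ of those of $u$ for all $t\ge0$;*
2. *$\|\hat x^{(t)}-\beta w\|\le\varepsilon\|x^\star\|$ for all $t\ge C\beta^{-2}$.*

On these signals, the time scale $\mathrm{SNR}^{-1}$ of [1] governs only the magnitudes. The phases on $A$ are never forgotten.

### 3.3 Sharpness of the SNR range

**Proposition 3.4.** *Let $d\ge2$, $\alpha>0$, and let $x,x^\star\in\mathbb R^d$ satisfy $\|x\|^2=\|x^\star\|^2=\alpha\log d$ and $\max_\ell\langle x^\star,\mathcal T_\ell x\rangle\le\kappa\|x\|^2$. Then*
$$
\|M(x)-x\|\ge\big(1-\kappa-\sqrt{2/\alpha}\big)\|x\|.
$$
*If $x^\star$ has mean zero and $\max_k|X^\star[k]|^2=o(\|x^\star\|^2/\log d)$, then some $x$ with the Fourier magnitudes of $x^\star$ admits $\kappa=o(1)$.*

For fixed $\alpha>2$ and small $\varepsilon$, the second bound in (3.1) therefore fails for every signal with such a spread-out spectrum. The proposition concerns the displacement of the iterate. It does not say that the phases are forgotten above the threshold.

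## 4 Consequences for global convergence

**Corollary 4.1 (Random initialization fails).** *Under Assumption 3.1, let $\hat x^{(0)}$ have the Fourier magnitudes of $x^\star$ and uniform phases, independent across conjugate pairs. With probability at least $1-2d\,e^{-\varepsilon^2|A|/8}$, population EM satisfies*
$$
\sup_{t\ge0}\,\max_\ell|\langle\hat x^{(t)},\mathcal T_\ell x^\star\rangle|\le2\varepsilon\|x^\star\|^2 .
$$

**Corollary 4.2 (Local maxima form a net).** *Under Assumption 3.1, every point of $\mathcal X_\lambda$ lies within $\varepsilon\|x^\star\|$ of a local maximizer of $\mathcal L$. There are at least $\varepsilon^{-|A|/2}$ local maximizers, any two of which differ in some phase on $A$ by at least $\varepsilon$. At most $d$ of them are global.*

## 5 Finite-sample analysis

Theorem 3.2 tolerates an arbitrary small error at every step. Sampling errors therefore cannot accumulate into an escape.

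**Theorem 5.1.** *Under Assumption 3.1, let $n\ge d^{23}\max\{1,\|x^\star\|^{-12}\}$. With probability at least $1-1/n$, the empirical iterates $\hat x^{(t+1)}=M_n(\hat x^{(t)})$ satisfy (3.1) simultaneously for all $\hat x^{(0)}\in\mathcal X_\lambda$ and all $t\ge0$.*

We have not optimized the exponents.

## 6 Discussion and outlook

**Comparison with the method of moments.** Our signals have non-vanishing spectra, so direct bispectrum inversion [5] recovers them exactly from population moments. The obstruction is algorithmic. It strengthens the comparison made in [1]: with unlimited data, EM can fail on inputs where the method of moments succeeds.

**Open questions.** We do not know whether a single signal can have $d^{1-o(1)}$ frozen phases throughout the range $\|x^\star\|^2\le(2-\varepsilon)\log d$. A doubling set contains no nontrivial three-term progression, so by Roth's theorem our construction cannot freeze a positive fraction of the frequencies. Whether another construction can do so is open.

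# Appendix

**Appendix organization.** Appendix A expands the EM map with dimension-free errors. Appendix B constructs the doubling sets, and Appendix C constructs the barrier. Appendix D handles signals of large norm. Appendix E proves the results of Sections 3–5.

## A Expansion of the population EM map

The leading terms below agree with the fixed-dimension expansions of [7, 8]. We need error bounds that are uniform in $d$. The use of Gaussian integration by parts follows [1, Appendix J].

**Lemma A.1.** *Let $x,x^\star$ have mean zero, let $C_k=X[k]\overline{X^\star[k]}$, and fix $k\ne0$. The following hold with absolute implied constants.*

1. *If $|X[k]|\le1$, then*
$$
|M(x)[k]|\le|X[k]|\Big(1-\tfrac14|X[k]|^2+|X^\star[k]|^2\Big)+O\big(|X^\star[k]|\,\|x\|^2\|x^\star\|^2\big).
$$
2. *If $\|x\|,\|x^\star\|\le R\le1$, then there is a real number $\zeta_k=O(R^3)$ such that*
$$
M(x)[k]=X[k]\big(1+|X^\star[k]|^2-|X[k]|^2+\zeta_k\big)+X^\star[k]\Big(\tfrac12\sum_{k_1+k_2=k}C_{k_1}C_{k_2}+O(R^5)\Big).
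$$

*Proof.* **Step 1: An exact formula.** The logits are $g_\ell+\mu_\ell$, where
$$
g_\ell=\langle\xi,\mathcal T_\ell x\rangle,\qquad\mu_\ell=\langle x^\star,\mathcal T_\ell x\rangle=\sum_{k'}C_{k'}\omega^{-k'\ell}.
$$
Note that $\|\mu\|_\infty\le\|x\|\|x^\star\|$. Put $\hat\gamma_k=\sum_\ell\gamma_\ell\omega^{k\ell}$ and $\tau^2=\mathbb E|\hat\gamma_k|^2\le1$, and let $\Xi$ be the Fourier transform of $\xi$.

Integration by parts gives $\mathbb E[\gamma_\ell\xi]=\mathbb E[\gamma_\ell(\mathcal T_\ell x-\sum_{\ell'}\gamma_{\ell'}\mathcal T_{\ell'}x)]$. Hence $\mathbb E[\hat\gamma_k\Xi[k]]=X[k](1-\tau^2)$, and
$$
M(x)[k]=X[k](1-\tau^2)+X^\star[k]\,\mathbb E\hat\gamma_k. \tag{A.1}
$$
Cauchy–Schwarz also gives $|X[k]|(1-\tau^2)\le\tau$. If $|X[k]|\le1$, this forces $\tau\ge|X[k]|/2$.

**Step 2: Expansion in $\mu$.** Let $\gamma(s)$ and $\hat\gamma_k(s)$ correspond to the logits $g+s\mu$. The $j$-th derivative of $\hat\gamma_k(s)$ is the joint cumulant, under $\gamma(s)$, of $\omega^{k\ell}$ and $j$ copies of $\mu_\ell$. For $j\le3$ it is therefore $O(\|\mu\|_\infty^j)$.

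The law of $g$ is shift invariant. Thus $\mathbb E\hat\gamma_k(0)=0$, and $\mathbb E[\hat\gamma_k(0)\hat\gamma_{-k'}(0)]=0$ for $k'\ne k$. It follows that
$$
\mathbb E\hat\gamma_k'(0)=\sum_{k'}C_{k'}\,\mathbb E\big[\hat\gamma_{k-k'}(0)-\hat\gamma_k(0)\hat\gamma_{-k'}(0)\big]=\alpha_kC_k,
$$
where $\alpha_k=1-\mathbb E|\hat\gamma_k(0)|^2\in[0,1]$. So $|\mathbb E\hat\gamma_k|\le|C_k|+O(\|\mu\|_\infty^2)$. Together with Step 1, this proves part 1.

**Step 3: Small norms.** For $s\in[0,1]$, each logit is Gaussian, with mean and variance at most $R^2$ in absolute value. The logits sum to zero. Hence, with errors measured in $L^4$,
$$
e^{g_\ell+s\mu_\ell}=1+g_\ell+O(R^2),\qquad 1\le\frac1d\sum_\ell e^{g_\ell+s\mu_\ell}=1+O(R^2).
$$
Dividing gives $d\gamma_\ell(s)=1+g_\ell+O(R^2)$ in $L^2$. This has two consequences.

First, $\hat\gamma_k(s)=X[k]\overline{\Xi[k]}+O(R^2)$ in $L^2$. Thus $\tau^2=|X[k]|^2+O(R^3)$ and $\alpha_k=1-O(R^2)$.

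Second, the expected total variation distance between $\gamma(0)$ and the uniform law is $O(R)$. Under the uniform law, $\omega^{k\ell}$ and $\mu_\ell$ are centered. Therefore
$$
\mathbb E\hat\gamma_k''(0)=\frac1d\sum_\ell\omega^{k\ell}\mu_\ell^2+O(R^5)=\sum_{k_1+k_2=k}C_{k_1}C_{k_2}+O(R^5).
$$
The third derivative is $O(R^6)$. Taylor's formula and (A.1) give part 2. ∎

## B Construction of doubling sets

**Lemma B.1.** *Let $m\ge6$ and work modulo $2^m-1$.*

1. *If a sum $z$ of at most $h$ terms $\pm2^j$ is a nonzero residue, then $\gcd(z,2^m-1)\le h2^{m-m/h}$.*
2. *The residues $\pm2^j$, $0\le j<m$, are distinct. Three of them sum to zero only if they are a permutation of some $(k,k,-2k)$.*

*Proof.* The exponents lie on a cycle of length $m$, so they leave a gap of length at least $m/h$. After multiplication by a power of $2$, which is a unit, all exponents lie in $[0,m-m/h]$. The sum is then an integer of absolute value at most $h2^{m-m/h}$. This proves part 1.

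For $h\le3$ this bound is below $2^m-1$, so a vanishing sum vanishes in $\mathbb Z$. With two terms, they must be opposite. With three terms, the smallest exponent must occur exactly twice, with equal signs. This proves part 2. ∎

### B.1 The dense set

We adapt Behrend's sphere construction [12] so that the set is closed under doubling. Let $B=2^q$, so that $d=B^q-1$. Consider the integers whose $q$ digits in base $B$ lie in $\{0,\dots,B/2-1\}$ and have sum $1$ modulo $B-1$.

Two digits can produce every residue modulo $B-1$, so there are at least $(B/2)^{q-2}$ such integers. Let $S_0$ be a largest subset on which the sum of the squared digits is constant. Then
$$
|S_0|\ge\frac{(B/2)^{q-2}}{qB^2}\ge2^{-6q}d=d^{1-o(1)}.
$$
Multiplication by $B$ modulo $d$ rotates the digits, so $BS_0=S_0$. Put $S=\bigcup_{0\le j<q}\pm2^jS_0$, and give $\pm2^jS_0$ the level $j\bmod(r+1)$.

Since $B-1$ divides $d$, we may reduce modulo $B-1$. This sends $\pm2^jS_0$ to $\pm2^j$. By Lemma B.1 with $m=q$, the pieces are disjoint. The same lemma shows that a zero-sum triple has the form $\pm(2^jz_1,2^jz_2,-2^{j+1}z_3)$ with $z_1,z_2,z_3\in S_0$.

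For such a triple, $z_1+z_2\equiv2z_3\pmod d$. Both sides lie in $[0,d)$ and involve no carries, so the equality holds digit by digit. The digit vectors lie on a sphere, which forces $z_1=z_2=z_3$. Hence $S$ is a doubling set.

### B.2 The sparse set

Put
$$
m=q^2,\qquad h=1000,\qquad\eta=\varepsilon/8,\qquad c=10^{-7}\eta^2,\qquad N=\lceil d^c\rceil .
$$

**Lemma B.2.** *For large $d$, there is a doubling set $S$ that is a disjoint union of $N$ blocks $S_i=\{\pm2^ja_i:0\le j<m\}$, each of size $2m$, such that:*

1. *if at most $h$ elements of $S$, with repetitions allowed, sum to zero, then those in each block sum to zero;*
2. *$\big|\sum_{k\in S}p[k]\,\omega^{k\ell}\big|\le L^{3/4}$ for every $\ell\ne0$.*

*Proof.* Choose $a_1,\dots,a_N$ independently and uniformly in $\mathbb Z_d$. Give $\pm2^ja_i$ the level $j\bmod(r+1)$, and let $L=2mN=d^{c+o(1)}$.

There are at most $(L+1)^h$ formal sums of at most $h$ terms $\pm2^ja_i$. Suppose that in one of them some $a_i$ has a nonzero total coefficient modulo $d$. By Lemma B.1, that sum vanishes with probability at most $2hd^{-1/h}$. Since $ch<1/h$, with probability $1-o(1)$ no such sum vanishes.

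On this event, property 1 holds. Lemma B.1(2) then shows that the $L$ elements are distinct and nonzero, and that they form a doubling set.

For $\ell\ne0$, the blocks contribute independent, real, centered terms to the sum in property 2. Each term is bounded by $2m$. By Hoeffding's inequality, property 2 fails with probability at most $2d\exp(-\sqrt L/(4m))=o(1)$. ∎

## C A barrier for the phase dynamics

For $\psi_{-1},\dots,\psi_{r+1}\in\mathbb R$, put $\theta_j=\psi_{j+1}-2\psi_j$ and $s_j=\sin\theta_j$. Define
$$
v_j=-\tfrac12p_{j-1}^2s_{j-1}+p_jp_{j+1}s_j,\qquad0\le j\le r. \tag{C.1}
$$
Recall that $p_{-1}=p_r$ and $p_{r+1}=1$. For a function of $(\psi_0,\dots,\psi_r)$, a dot denotes its derivative along $(v_0,\dots,v_r)$.

**Lemma C.1.** *Let $\delta$ be small enough in terms of $r$. There are a constant $K>0$ and a smooth function $\Phi(\psi_0,\dots,\psi_r)$, with bounded first and second derivatives, such that at every point*
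$$
|\Phi-\psi_0|\le\frac1{8Q},\qquad\dot\Phi\le K\big(2^r\sin(\psi_{r+1}-Q\psi_0)+1\big).
$$

*Proof.* In this proof, implied constants depend only on $r$. Set
$$
I=\sum_{i=0}^r4^ip_i,\qquad b_j=\sum_{i=j+1}^r2^{2i-j-1}p_i\quad(0\le j<r),
$$
so that $2p_{j+1}\le b_j=O(p_{j+1})$. Define
$$
\Phi=\psi_0+\frac1I\sum_{j=0}^{r-1}b_j\Big(\tfrac12\sin2\theta_j-4\cos\theta_j\Big).
$$
Then $|\Phi-\psi_0|=O(\delta^2)$, which gives the first claim.

**Step 1: A telescoping identity.** We have $v_i=2^iv_0+\sum_{0\le j<i}2^{i-j-1}\dot\theta_j$. Therefore
$$
Iv_0+\sum_{j=0}^{r-1}b_j\dot\theta_j=\sum_{i=0}^r2^ip_iv_i=p_r^2\big(2^rs_r-\tfrac12s_{-1}\big),
$$
where the last sum telescopes by (C.1). The derivative of $\frac12\sin2\theta-4\cos\theta$ is $1+(4-2\sin\theta)\sin\theta$. Hence
$$
I\dot\Phi=p_r^2\big(2^rs_r-\tfrac12s_{-1}\big)+\sum_{j=0}^{r-1}b_j(4-2s_j)\,s_j\dot\theta_j. \tag{C.2}
$$

**Step 2: The sum in (C.2) is dissipative.** We have $4-2s_j\in[2,6]$ and
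$$
\dot\theta_j=-\big(\tfrac12p_j^2+2p_jp_{j+1}\big)s_j+p_{j-1}^2s_{j-1}+p_{j+1}p_{j+2}s_{j+1}.
$$
Let $D_j=p_j^2p_{j+1}$. The sum has three kinds of terms.

- The diagonal terms contribute at most $-\sum_jD_js_j^2$.
- For $0\le j\le r-2$, the coefficient of $s_js_{j+1}$ is $O(p_j^2p_{j+2})$. Moreover,
$$
\frac{(p_j^2p_{j+2})^2}{D_jD_{j+1}}=\frac{p_j^2p_{j+2}}{p_{j+1}^3}=\delta^{2\cdot3^j}.
$$
For small $\delta$, these terms therefore total at most $\frac12\sum_jD_js_j^2$.
- The terms containing $s_{-1}$ and $s_r$ are $O(p_r^2|s_0|)$ and $O(p_r^2|s_{r-1}|)$.

**Step 3: The last link.** We have
$$
\theta_r=\psi_{r+1}-Q\psi_0-\sum_{j=0}^{r-1}2^{r-j}\theta_j .
$$
Every coefficient $2^{r-j}$ is even, and $|e^{2ia\theta}-1|\le2a|\sin\theta|$ for positive integers $a$. Consequently,
$$
|s_r-\sin(\psi_{r+1}-Q\psi_0)|\le\sum_{j=0}^{r-1}2^{r-j}|s_j| .
$$

Combining the three steps gives
$$
I\dot\Phi\le p_r^2\Big(2^r\sin(\psi_{r+1}-Q\psi_0)+\tfrac12\Big)+\sum_{j=0}^{r-1}\Big(O(p_r^2)|s_j|-\tfrac12D_js_j^2\Big).
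$$
Maximizing over each $s_j$ bounds the last sum by $O(p_r^4/D_{r-1})=O(p_r^2\,\delta^{3^{r-1}+1})$. For small $\delta$, this is at most $p_r^2/2$. Take $K=p_r^2/I$. ∎

## D Decoupling below the alignment threshold

In this appendix, $S$ is the sparse set. We show that EM behaves as if each block were shifted independently. The truncation in Step 2 is the standard soft-covering device, which goes back to Wyner [13].

**Lemma D.1.** *Under Assumption 3.1(b), suppose that $\lambda>L^{-6}$ and $x\in\mathcal X_\lambda$. Let $x_i$ and $x_i^\star$ be the components of $x$ and $x^\star$ with frequencies in $S_i$. Then*
$$
\Big\|M_{x^\star}(x)-\sum_{i=1}^NM_{x_i^\star}(x_i)\Big\|\le L^{-16}.
$$

*Proof.* **Step 1: Reduction and notation.** Let $W$ be the $L$-dimensional space of real signals with frequencies in $S$. The components of $x$ and $x^\star$ outside $W$ have norm at most $d^{-3/2}$. By (2.1), deleting them changes $M_{x^\star}(x)$ by $O(d^{-1/2})=o(L^{-16})$.

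We may thus assume $x,x^\star\in W$. The noise orthogonal to $W$ then averages out, and we work on $W$. All integrals and $L^p$ norms refer to its standard Gaussian measure.

Let $\Gamma=\mathbb Z_d^N$ act on $W$ by shifting each block separately. Let $H\cong\mathbb Z_d$ be its diagonal subgroup. For $G\in\{H,\Gamma\}$, let $P_G$ average a function over $G$. Put $e_z(y)=\exp(\langle z,y\rangle-\|z\|^2/2)$. For a unit vector $w\in W$, define
$$
f_G=P_Ge_x,\qquad f_G^\star=P_Ge_{x^\star},\qquad J_G=P_G\big(e_x\langle w,\cdot\rangle\big),\qquad F_G=J_G/f_G .
$$
Then $|F_G(y)|\le\|y\|$, and
$$
\int f_H^\star F_H=\langle w,M_{x^\star}(x)\rangle,\qquad
\int f_\Gamma^\star F_\Gamma=\Big\langle w,\sum_iM_{x_i^\star}(x_i)\Big\rangle .
$$
The second identity holds because the posterior on $\Gamma$ factorizes over the blocks.

**Step 2: Comparison of densities.** Let $\Delta=L^{-80}$ and $s=\sqrt\Delta$. We claim that
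$$
\|(P_H-P_\Gamma)e_z\|_1\le\Delta\qquad\text{for }z\in\{x,\ x^\star,\ x+sw\}. \tag{D.1}
$$
Put $a=\|z\|^2$. By Definition 2.2, $a=(1+o(1))\|x^\star\|^2\asymp\lambda L$. Lemma B.2(2) also gives $\langle z,\mathcal T_\ell z\rangle=O(\lambda L^{3/4})$ for $\ell\ne0$. The term $sw$ is negligible in both estimates because $\lambda>L^{-6}$. Thus
$$
a\le2(1-2\eta)\log d,\qquad|\langle z,\mathcal T_\ell z\rangle|\le L^{-1/5}a\quad(\ell\ne0).
$$

Let $\tilde e=e_z\mathbf 1\{e_z\le d^{1-\eta}\}$. Under the density $e_z$, the variable $\log e_z$ has law $\mathcal N(a/2,a)$. Hence
$$
\|e_z-\tilde e\|_1\le d^{-\eta^2/4},\qquad\|\tilde e\|_2^2\le d^{1-\eta}.
$$
Expand $\tilde e(y)=\sum_jt_j\,\mathrm{he}_j(\langle z,y\rangle/\sqrt a)$ in orthonormal Hermite polynomials. For a standard normal variable $Z$, the Hermite addition formula gives
$$
t_j^2\le\mathbb E\,\mathrm{he}_j(Z+\sqrt a)^2=\sum_{i=0}^j\binom ji\frac{a^i}{i!}\le(1+a)^j .
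$$

Consider a monomial in the Fourier coefficients of $y$. The operator $P_H$ fixes it if its frequencies sum to zero, and annihilates it otherwise. The operator $P_\Gamma$ applies the same test to each block. By Lemma B.2(1), the two operators agree on polynomials of degree at most $h$.

Let $\tilde e_>$ be the part of $\tilde e$ of Hermite degree above $h$. Since $P_H-P_\Gamma=(1-P_\Gamma)P_H$ and $P_\Gamma$ is an orthogonal projection,
$$
\begin{aligned}
\|(P_H-P_\Gamma)\tilde e\|_2^2&\le\|P_H\tilde e_>\|_2^2=\frac1d\sum_\ell\sum_{j>h}t_j^2\Big(\frac{\langle z,\mathcal T_\ell z\rangle}a\Big)^j\\
&\le d^{-\eta}+\sum_{j>h}\big((1+a)L^{-1/5}\big)^j\le d^{-\eta}+L^{-h/6}.
\end{aligned}
$$
The left side of (D.1) is thus at most $2d^{-\eta^2/4}+(d^{-\eta}+L^{-h/6})^{1/2}$. By our choice of $c$ and $h$, this is at most $\Delta$.

**Step 3: Comparison of numerators.** Let $\partial_w$ denote differentiation of $e_z$ with respect to $z$ in the direction $w$. Then $e_x\langle w,\cdot\rangle=\partial_we_x+\langle w,x\rangle e_x$.

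For every $z$, we have $\|\partial_w^2e_z\|_1=\mathbb E|Z^2-1|\le2$. So $(e_{x+sw}-e_x)/s$ is within $s$ of $\partial_we_x$ in $L^1$. By (D.1),
$$
\|J_H-J_\Gamma\|_1\le2\Delta/s+2s+\|x\|\Delta\le5\sqrt\Delta .
$$
Let $\Omega=\{\|y\|\le L\}$. The identity $f_\Gamma(F_H-F_\Gamma)=F_H(f_\Gamma-f_H)+J_H-J_\Gamma$ gives
$$
\int_\Omega f_\Gamma|F_H-F_\Gamma|^2\le2L\big(L\Delta+5\sqrt\Delta\big)=O(L^{-39}). \tag{D.2}
$$

**Step 4: Change of measure.** We have $f_\Gamma=\prod_if_i$ and $f^\star_\Gamma=\prod_if_i^\star$, where $f_i=P_He_{x_i}$ and $f_i^\star=P_He_{x_i^\star}$. By (2.2), every block of $x$ and $x^\star$ has norm at most
$$
R=2\sqrt{2m\lambda}\le L^{-1/2+o(1)}.
$$
Since $\sum_\ell\mathcal T_\ell x_i=0$, Jensen's inequality gives $f_i\ge e^{-R^2/2}$. For the same reason,
$$
\|f_i-1\|_2^2=\frac1d\sum_\ell\big(e^{\langle x_i,\mathcal T_\ell x_i\rangle}-1\big)\le R^4,
$$
and likewise for $f_i^\star$. Therefore
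$$
\int\frac{(f_\Gamma^\star)^2}{f_\Gamma}=\prod_i\Big(1+\int\frac{(f_i^\star-f_i)^2}{f_i}\Big)\le\big(1+O(R^4)\big)^N\le2 .
$$
By Cauchy–Schwarz and (D.2), $\int_\Omega f_\Gamma^\star|F_H-F_\Gamma|=O(L^{-19})$. By (D.1), $\int_\Omega|f_H^\star-f_\Gamma^\star||F_H|\le L\Delta$.

Finally, Gaussian concentration gives $\int_{\Omega^c}f_G^\star\|y\|\le e^{-L}$ for both groups. Adding these bounds and maximizing over $w$ proves the lemma. ∎

## E Proofs of the main results

### E.1 One iteration

For $x\in\mathcal X_\lambda$ and $k\in S$, let $\psi[k]=\phi_X[k]-\phi_{X^\star}[k]$. Define
$$
v[k]=-\tfrac12p[k/2]^2\sin\big(\psi[k]-2\psi[k/2]\big)+p[k]\,p[2k]\sin\big(\psi[2k]-2\psi[k]\big),
$$
where $k/2$ is computed in $\mathbb Z_d$.

**Lemma E.1.** *Under Assumption 3.1, let $x\in\mathcal X_\lambda$ and $\|x^+-M(x)\|\le\rho$. Then $x^+\in\mathcal X_\lambda$, and*
$$
\arg\big(X^+[k]/X[k]\big)=\lambda^2\big(v[k]+o(1)\big),\qquad k\in S .
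$$

*Proof.* We may assume $X[0]=0$. By (2.2), in both cases $\lambda\le L^{-1+o(1)}$ and $\lambda L^2\le d$.

**Frequencies in $S$.** The solutions of $k_1+k_2=k$ in $S$ are $(k/2,k/2)$, $(2k,-k)$ and $(-k,2k)$. We claim that, for some real $\zeta=o(\lambda\nu)$,
$$
\frac{X^+[k]}{X[k]}=1+|X^\star[k]|^2-|X[k]|^2+\zeta+\frac{X^\star[k]}{X[k]}\Big(\tfrac12C_{k/2}^2+C_{2k}C_{-k}\Big)+o(\lambda^2). \tag{E.1}
$$

Suppose first that $\lambda\le L^{-6}$, as always happens in case (a). Apply Lemma A.1(2) with $R=2\sqrt{\lambda L}\le2L^{-5/2}$. Then $R^3=o(\lambda\nu)$ and $R^5=o(\lambda^2)$. The terms with $k_1$ or $k_2$ outside $S$ total at most $2d^{-10}\lambda R^2=o(\lambda^2)$.

Suppose next that $\lambda>L^{-6}$, so that case (b) holds. The error in Lemma D.1 is then $o(\lambda^{5/2})$. By (A.1), only the block containing $k$ contributes at frequency $k$. Apply Lemma A.1(2) to that block with $R=2\sqrt{2m\lambda}$. Since $m=L^{o(1)}$, we again have $R^3=o(\lambda\nu)$ and $R^5=o(\lambda^2)$.

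In both situations, $\rho=o(\lambda^{5/2})$ and $|X[k]|\asymp\sqrt\lambda$. This proves (E.1).

On $S$ we have $C_k=(1+o(1))\lambda p[k]e^{i\psi[k]}$ and $X^\star[k]/X[k]=(1+o(1))e^{-i\psi[k]}$. Taking arguments in (E.1) gives the phase formula.

For the magnitudes, write $|X[k]|=z\sqrt{\lambda p[k]}$, and define $z^+$ and $z_\star$ in the same way. Taking moduli in (E.1) gives
$$
z^+=z+\lambda p[k]\,z\,(z_\star^2-z^2)+o(\lambda\nu).
$$
The main term is increasing in $z$ on $[1-\nu,1+\nu]$. Since $|z_\star-1|<\nu/2$, it moves each endpoint inward by at least $\lambda p[k]\nu/2$. Hence $|z^+-1|\le\nu$.

**Frequencies outside $S$.** Let $u=d^{-2}\sqrt\lambda$. For $k\ne0$, Lemma A.1(1) and the monotonicity of $z-z^3/4$ on $[0,1]$ give
$$
|X^+[k]|\le u-\tfrac14u^3+d^{-16}\lambda u+O(d^{-8}\lambda^{5/2}L^2)+\rho .
$$
The last three terms are $o(u^3)$, so $|X^+[k]|\le u$. Finally, $|X^+[0]|\le\rho\le u$. ∎

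### E.2 Proof of Theorem 3.2

By Lemma E.1, all iterates lie in $\mathcal X_\lambda$. Lift each phase error to a real sequence $\psi^{(t)}[k]$, using the increments in that lemma. We show that
$$
|\psi^{(t)}[k]-\psi^{(0)}[k]|\le10/Q\qquad(k\in A,\ t\ge0). \tag{E.2}
$$

Suppose that (E.2) first fails at time $T$, at a frequency $k$. The increments at $k$ and $-k$ are opposite, so we may assume that the displacement is positive. Put $\psi_j^{(t)}=\psi^{(t)}[2^jk]$ for $-1\le j\le r+1$. For $0\le j\le r$, the velocity $v[2^jk]$ is then $v_j$ of (C.1).

Choose $z$ such that
$$
\frac1Q\le z-\psi_0^{(0)}\le\frac{1+2\pi}Q,\qquad\psi_{r+1}^{(0)}-Qz\equiv-\frac\pi2\pmod{2\pi}.
$$
Let $\Phi^{(t)}$ be the value of the barrier at time $t$. Since $|\Phi-\psi_0|\le1/(8Q)$, we have $\Phi^{(0)}<z<\Phi^{(T)}$. So there is a time $t<T$ with $\Phi^{(t)}\le z<\Phi^{(t+1)}$.

The function $\Phi$ does not depend on $d$ or $\lambda$. Taylor's formula and Lemma E.1 therefore give
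$$
\Phi^{(t+1)}-\Phi^{(t)}=\lambda^2\big(\dot\Phi+o(1)\big), \tag{E.3}
$$
with $\dot\Phi$ evaluated at time $t$. This increment is $o(1)$, so $|\psi_0^{(t)}-z|\le1/(4Q)$.

Also $Qk\in A$ and $t<T$, so $|\psi^{(t)}_{r+1}-\psi^{(0)}_{r+1}|\le10/Q\le1/4$. Thus $\psi_{r+1}^{(t)}-Q\psi_0^{(t)}$ is within $1/2$ of $-\pi/2$ modulo $2\pi$, and its sine is at most $-1/2$.

Lemma C.1 now gives $\dot\Phi\le-K$. By (E.3), $\Phi^{(t+1)}<\Phi^{(t)}$, a contradiction. This proves (E.2). Since $10/Q\le\varepsilon/10$, the phase bound in (3.1) follows.

It remains to bound $\|\hat x^{(t)}-\hat x^{(0)}\|$. In units of $\sqrt{\lambda|A|}$, the contributions are at most:

- $\varepsilon/10+o(1)$ from $A$;
- $2\delta\sqrt r+o(1)\le\varepsilon/5+o(1)$ from $S\setminus A$;
- $o(1)$ from the remaining frequencies.

By (2.2), the total is at most $\varepsilon\|x^\star\|/2$. ∎

### E.3 Proof of Corollary 3.3

Here $d$ is fixed and $\beta\to0$. The mean of $u$ has no effect after the first step, so assume that it is zero. Let $z^{(t)}=\hat x^{(t)}/\beta$. By Lemma A.1(2), uniformly on bounded sets,
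$$
Z^{(t+1)}[k]=Z^{(t)}[k]+\beta^2Z^{(t)}[k]\big(|V[k]|^2-|Z^{(t)}[k]|^2\big)+O(\beta^3).
$$
This is a consistent Euler scheme, with step $\beta^2$, for the equations $Z'[k]=Z[k](|V[k]|^2-|Z[k]|^2)$.

The solution started at $u$ keeps its phases, keeps its non-mean coefficients away from zero, and converges to $w$. At some finite time $s_0>0$, it lies in the interior of $\mathcal X_1$ and within $\varepsilon\|v\|/4$ of $w$.

The scheme converges uniformly on bounded time intervals. Let $t_0=\lceil s_0/\beta^2\rceil$. Up to time $t_0$, the phases move by $o(1)$. For small $\beta$, we also have $\hat x^{(t_0)}\in\mathcal X_{\beta^2}$ and $\|\hat x^{(t_0)}-\beta w\|\le\varepsilon\|x^\star\|/2$.

Assumption 3.1 holds with $\lambda=\beta^2$ when $\beta$ is small. Apply Theorem 3.2 from time $t_0$. ∎

### E.4 Proofs of Proposition 3.4 and Corollary 4.1

In the notation of Appendix A,
$$
\langle x,M(x)\rangle=\mathbb E\sum_\ell\gamma_\ell(\mu_\ell+g_\ell)\le\kappa\|x\|^2+\mathbb E\max_\ell g_\ell\le\kappa\|x\|^2+\|x\|\sqrt{2\log d}.
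$$
The inequality in Proposition 3.4 follows from $\|x\|\,\|M(x)-x\|\ge\langle x,x-M(x)\rangle$.

Now let $x$ have random phases and the magnitudes of a mean-zero $x^\star$. Each $\langle x,\mathcal T_\ell x^\star\rangle$ is a sum of independent centered terms, one for each conjugate pair. Hoeffding's inequality gives
$$
\mathbb P\Big(\max_\ell|\langle x,\mathcal T_\ell x^\star\rangle|>\kappa\|x^\star\|^2\Big)\le2d\exp\Big(-\frac{\kappa^2\|x^\star\|^2}{4\max_k|X^\star[k]|^2}\Big).
$$
This proves the last assertion of Proposition 3.4.

Under Assumption 3.1, $\max_k|X^\star[k]|^2\le2\|x^\star\|^2/|A|$. Taking $\kappa=\varepsilon$ and using (3.1) proves Corollary 4.1. ∎

### E.5 Proof of Corollary 4.2

Fix $\hat x^{(0)}\in\mathcal X_\lambda$. Let $\mathcal K$ be the closure of the set of points reachable from it by the perturbed iterations of Theorem 3.2. The set $\mathcal K$ is compact, and its points satisfy (3.1). By continuity of $M$, for every $z\in\mathcal K$ it contains the ball of radius $\rho$ about $M(z)$.

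Let $z$ maximize $\mathcal L$ on $\mathcal K$. Since $\mathcal L(M(z))\ge\mathcal L(z)$, the point $M(z)$ is also a maximizer. It lies in the interior of $\mathcal K$, so it is a local maximizer on $\mathbb R^d$.

For the count, let the phase of each of the $|A|/2$ conjugate pairs in $A$ range over $\lceil1/\varepsilon\rceil$ equally spaced values. The spacing exceeds $2\varepsilon$. By (3.1), the resulting local maximizers are separated as claimed.

Finite Gaussian mixtures are identifiable, so the global maximizers of $\mathcal L$ are exactly the shifts of $x^\star$. ∎

### E.6 Proof of Theorem 5.1

By (2.1), for each $x$ and each unit vector $w$, the variable $\langle w,\varphi(x,y_i)\rangle$ has sub-Gaussian norm $O(\sqrt d)$. Outside an event of probability at most $e^{-n}$, we have $\frac1n\sum_i\|y_i\|^2\le10d$. Both $M_n$ and $M$ are then $O(d)$-Lipschitz.

Take a $1/n$-net of the ball $\{\|x\|\le d\}$, which contains $\mathcal X_\lambda$, and a $1/2$-net of the unit sphere. There are at most $(15dn)^d$ pairs of net points. Hoeffding's inequality and a union bound give, with probability at least $1-1/n$,
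$$
\sup_{x\in\mathcal X_\lambda}\|M_n(x)-M(x)\|=O\Big(d\sqrt{\log(dn)/n}\Big).
$$

By (2.2), $\lambda\ge\|x^\star\|^2/(2d)$, and so $\rho\ge d^{-10}\min\{1,\|x^\star\|^5\}$. For the stated $n$ and large $d$, the supremum is therefore at most $\rho$.

By Lemma E.1 and induction, every empirical trajectory started in $\mathcal X_\lambda$ remains there. It is thus a perturbed trajectory in the sense of Theorem 3.2, and (3.1) follows. ∎
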